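# Identifiability and minimax rates in the adjustment of rough computer models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A known computer model $f$ is adjusted to physical data through $\zeta=\rho\cdot f\circ T+\delta$, where the input map $T$, the scale $\rho$ and the discrepancy $\delta$ are unknown functions. We determine when the true adjustments can be recovered, and how fast. The design is uniform on $[0,1]^d$ and the errors are normal. The discrepancy has Hölder smoothness $\alpha$. The map $T$ is bi-Lipschitz, $\rho$ is positive, and both have smoothness $\beta\ge\alpha$, with $\beta>1$. Our results hold for almost every sample path $f$ of a Matérn process with smoothness $\nu\notin\{1,\alpha\}$. If $\alpha<\nu$, the adjustments are not identifiable and the computer model does not improve the rate of prediction. If $\alpha>\nu$, it improves that rate and all three functions are identifiable. The minimax uniform error for $T$ is then of exact order $(\log n/n)^{1/(2\kappa+d/\beta)}$, where $\kappa=\nu$ for $\nu<1$ and $\kappa=\alpha/(\alpha-\nu+1)$ for $\nu>1$. This can be faster than $n^{-1/2}$. For affine $T$, constant $\rho$ and $\alpha>\max(\nu,d/2)$, the Kennedy–O'Hagan posterior with a fixed kernel of matching order concentrates at the true values at the minimax rates, up to logarithms.

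**KEYWORDS** Computer experiments; calibration; input warping; identifiability; minimax rate

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62C20; 60G15

## 1. Introduction

Physical experiments are often so costly that they are supplemented by computer simulations. A simulator rests on idealizations, so its output has to be corrected with physical data. The correction has two purposes: to predict the physical response, and to learn in what way the simulator is wrong.

Existing corrections act on the output or on the input. On the output side, Kennedy and O'Hagan [1] use a scale factor and an additive discrepancy, and Qian and Wu [2] let the scale vary with the input. On the input side, [1] estimates constant calibration parameters, Plumlee et al. [3] estimate functional ones, and Joseph and Yan [4] rescale the inputs. Deformations of the domain are used in calibration by Kleiber et al. [5] and Lartaud and Salin [6].

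It is widely held that a non-parametric discrepancy makes the true values of these adjustments unrecoverable without strong prior information; see Brynjarsdóttir and O'Hagan [7]. The theory therefore replaces the true values by best-fitting ones. This is done by Tuo and Wu [8,9] for calibration parameters, by Tuo et al. [10] for functional parameters, and by Wang and Tuo [11] for linear adjustments.

Our starting point is a tension in [11]. That article motivates adjustment by the belief that the discrepancy is much simpler than the physical process, and it asks for a method with non-parametric robustness and a parametric rate. Its theory, however, assumes that the computer model lies in the reproducing kernel Hilbert space used for smoothing. If the discrepancy really is smoother than the physical process, the fine structure of that process must come from the computer model, which is then the rougher of the two.

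This article develops the theory for that situation. We treat almost every computer model drawn from a Matérn process, the standard probabilistic description of a simulator. Under the conditions of Section 4, and apart from two boundary values of the smoothness, we obtain three conclusions.

- The true adjustments are identifiable exactly when the computer model improves the rate of prediction. Both happen when it is rougher than the discrepancy.
- The minimax rate for a non-parametric input map can be found up to constants. For sufficiently rough computer models and smooth maps it is faster than $n^{-1/2}$, although the scale and the discrepancy are also unknown functions.
- For parametric adjustments, the method of [1] with a kernel of matching order recovers the true values at the optimal rates, up to logarithms.

Section 2 sets out the model and related work. Section 3 describes the estimator, and Section 4 states the theorems. Examples follow in Section 5, and limitations are discussed in Section 6. All proofs are in the appendices.

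## 2. Backgrounds

Let $\Omega=[0,1]^d$. The physical observations are
$$y_i=\zeta(x_i)+e_i,\qquad 1\le i\le n. \tag{1}$$
The computer model is a known function $f:\mathbb R^D\to\mathbb R$, with $D\ge d$. We suppose that the true process is
$$\zeta(x)=\rho(x)f(T(x))+\delta(x),\qquad T:\Omega\to\mathbb R^D. \tag{2}$$

### 2.1. Review of adjustment models

The model of [1] has $T(x)=(x,\theta)$ and constant $\rho$. Functional calibration has $T(x)=(x,\theta(x))$. When $D=d$, the map $T$ warps the inputs. The identity map gives a varying-scale model as in [2], and a diagonal linear map gives the adjustment of [4].

For $t>0$, let $k$ be the largest integer below $t$. The norm $\|g\|_{C^t}$ is the maximum, over the components of $g$, of the uniform norms of the derivatives of order at most $k$ and the $(t-k)$-Hölder constants of those of order $k$. Let $\mathcal M(\beta)$ consist of the triples $(T,\rho,\delta)$ with
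$$\max\{\|T\|_{C^\beta},\|\rho\|_{C^\beta},\|\delta\|_{C^\alpha}\}\le L,\qquad \rho\ge 1/L,\qquad |T(x)-T(x')|\ge|x-x'|/L. \tag{3}$$
The parametric class $\mathcal M(\infty)$ has affine $T$ and constant $\rho$, subject to (3) with $C^1$ in place of $C^\beta$. For this class we put $d/\beta=0$. Finally, $\mathcal M_{\rm aff}(\beta)$ is the part of $\mathcal M(\beta)$ in which $T$ is affine.

### 2.2. Review of related theory

Tuo and Wu [9] show that a simplified Kennedy–O'Hagan estimator has a limit that depends on the kernel. They assume that the discrepancy lies in the kernel's Hilbert space for every parameter value. Zhu and Xiong [12] compare prediction with and without a parametric model. For a fixed, sufficiently smooth truth, the gain that they find is a constant factor.

The closest precedents for our results lie outside computer experiments. It is known that a *constant linear* coefficient can be separated from a smooth nuisance function through the fine-scale variation of its covariate. See Speckman [13] for partial linear models, and Paciorek [14], Bolin and Wallin [15] and Datta and Stein [16] for spatial confounding.

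It is also known that singularities permit rates faster than $n^{-1/2}$. This occurs for the shift of a non-smooth template [17,18] and for the boundary in an image [19]. Prediction rates for compositions are studied by Baraud and Birgé [20]. To our knowledge, minimax rates for recovering the input map in (2) have not been obtained before.

### 2.3. Comparison of the computer model and the discrepancy

The following heuristic explains the exponents; the proofs do not rely on it. Suppose that $f$ has oscillations of height $\ell^\nu$ at each length $\ell$. Moving its input by $u$ changes them by about $\ell^\nu\min(1,u/\ell)$. The discrepancy can imitate this change only if it is below $\ell^\alpha$.

When $1<\nu<\alpha$, the largest change that cannot be imitated has height $u^{\alpha/(\alpha-\nu+1)}$. When $\nu<\min(1,\alpha)$, it has height $u^\nu$. Changing the scale by $u$ similarly leaves $u^{\alpha/(\alpha-\nu)}$. For $\alpha>\nu$ we therefore define
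$$\kappa_0=\frac{\alpha}{\alpha-\nu},\qquad \kappa_1=\begin{cases}\nu,&\nu<1,\\[2pt] \dfrac{\alpha}{\alpha-\nu+1},&\nu>1.\end{cases} \tag{4}$$
The difficulty is to prove such statements for one fixed $f$, simultaneously for all adjustments, and with no logarithmic loss.

## 3. Two-scale adjustment method

The $L_2$ adjustment of [11] fits the computer model to the whole physical response, so it absorbs part of $\delta$ into the fitted coefficients. We modify it in two ways. We remove the slowly varying part of the response, as in [13], and we fit locally.

Choose dyadic numbers $\ell\le r\le1$. Divide $\Omega$ into dyadic cubes $Q$ of side $r$, and these into *cells* of side $\ell$. Put $q=\lceil\beta\rceil$ if $\beta<\infty$, and $q=\lceil\alpha\rceil$ otherwise. Let $H_\ell g$ be the residual of the $L_2$ projection of $g$ on the functions that are polynomials of degree at most $q$ in each cell.

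Let $\mathcal P(Q)$ be the set of pairs $(p,P)$ of polynomials of degree at most $q$, with values in $\mathbb R$ and $\mathbb R^D$, that satisfy on $Q$:

- all partial derivatives of order $0,\dots,q$ of all components are bounded by $2L$;
- $p\ge1/(2L)$ and $|P(x)-P(x')|\ge|x-x'|/(2L)$.

Write $\bar\nu=\min(\nu,1)$. The method is as follows.

**Step 1.** For each $Q$, take a subset of $\mathcal P(Q)$ that approximates every member uniformly on $Q$ within $n^{-2/\bar\nu}$ and has cardinality polynomial in $n$.

**Step 2.** Find the pair $(\hat p_Q,\hat P_Q)$ in this subset for which $g=p\cdot f\circ P$ minimizes
$$\int_Q(H_\ell g)^2\,dx-\frac2n\sum_{i:\,x_i\in Q}y_i\,(H_\ell g)(x_i). \tag{5}$$

**Step 3.** Set $\hat T=\hat P_Q$ and $\hat\rho=\hat p_Q$ on $Q$.

Up to a constant, (5) is an unbiased estimate of $\int_Q\{H_\ell(\zeta-g)\}^2$.

## 4. Asymptotic results

We work under the following conditions.

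(C1) The $x_i$ are uniform on $\Omega$, the $e_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

(C2) The function $f$ is a realization of $\mu+Z$, drawn independently of the $x_i$ and $e_i$. Here $\mu\in C^\infty(\mathbb R^D)$ is fixed, and $Z$ is a continuous, centred, stationary Gaussian process. Its spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\nu-D/2}$, where $\nu>0$ and $\nu\ne1$.

(C3) $0<\alpha<\infty$, $1<\beta\le\infty$, $\beta\ge\alpha$ and $L\ge2$.

Condition (C2) covers the Matérn processes with smoothness $1/2$, $3/2$ and $5/2$. It specifies the meaning of "almost every $f$". Once drawn, $f$ is fixed, and expectations refer to the physical data alone. In particular, the least favourable discrepancy may depend on $f$.

Bounds hold for all large $n$, with constants that may depend on $f$ and on the fixed quantities in (C1)–(C3). We write $\|\cdot\|$ for the norm of $L_2(\Omega)$ and put
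$$u_{n,s}=\left(\frac{\log n}{n}\right)^{1/(2\kappa_s+d/\beta)},\qquad s=0,1.$$

**Theorem 4.1 (input map).** *Under (C1)–(C3), the following hold for almost every $f$.*

*(i) If $\alpha>\nu$ and $\beta<\infty$, then*
$$\inf_{\hat T}\sup_{\mathcal M(\beta)}E\|\hat T-T\|_\infty\asymp u_{n,1}.$$
*If $\alpha>\nu$ and $\beta=\infty$, this risk lies between $cn^{-1/(2\kappa_1)}$ and $Cu_{n,1}$. The method of Section 3 attains the upper bounds for suitable $r$ and $\ell$.*

*(ii) If $\alpha<\nu$, then $\mathcal M(\beta)$ contains two triples that differ in both $T$ and $\rho$ and give the same $\zeta$.*

The tuning is $r\asymp u_{n,1}^{1/\beta}$, with $r=1$ when $\beta=\infty$. For $\nu>1$ we take $\ell\asymp u_{n,1}^{\kappa_1/\alpha}$, and for $\nu<1$ we take $\ell$ to be a large multiple of $u_{n,1}$. The lower bound changes only the last coordinate of $T$. The same rates therefore hold in the calibration submodels $T(x)=(x,\theta(x))$ and $T(x)=(x,\theta)$.

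**Theorem 4.2 (scale and discrepancy).** *Assume (C1)–(C3) and $\alpha>\nu$. The following hold for almost every $f$.*

*(i) There are $a>0$ and estimators such that*
$$\sup_{\mathcal M(\beta)}E\big(\|\hat\rho-\rho\|_\infty+\|\hat\delta-\delta\|_\infty\big)=O(n^{-a}).$$
*Together with Theorem 4.1, this shows that $\zeta$ determines $(T,\rho,\delta)$ in $\mathcal M(\beta)$.*

*(ii) If $\beta<\infty$, then*
$$\inf_{\hat\rho}\sup_{\mathcal M_{\rm aff}(\beta)}E\|\hat\rho-\rho\|_\infty\asymp u_{n,0}.$$
*If $\beta=\infty$, this risk lies between $cn^{-1/(2\kappa_0)}$ and $Cu_{n,0}$.*

The two transitions at $\alpha=\nu$ differ. As $\alpha$ decreases to $\nu$, the exponent for $\rho$ tends to zero. The exponent for $T$ tends to $1/(2\nu+d/\beta)>0$, and then identifiability is lost abruptly.

Next we measure the value of the computer model for prediction. Call a predictor *code-free* if it is a function of the physical data alone. It may use the law in (C2), but not the realization $f$.

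**Theorem 4.3 (prediction).** *Assume (C1)–(C3), and put $\gamma=\min(\alpha,\beta\bar\nu)$.*

*(i) For almost every $f$,*
$$\inf_{\hat\zeta}\sup_{\mathcal M(\beta)}E\|\hat\zeta-\zeta\|^2\asymp n^{-2\gamma/(2\gamma+d)}.$$

*(ii) For each sequence of code-free predictors and almost every $f$, the maximal risk over $\mathcal M(\beta)$ is at least $cn^{-2\nu/(2\nu+d)}$.*

*(iii) If $\alpha<\nu$, a sequence of code-free predictors attains the rate in (i) for almost every $f$.*

If $\alpha>\nu$, then $\gamma>\nu$. Hence, for $\alpha\ne\nu$, the computer model improves the rate of prediction if and only if the adjustments are identifiable.

Finally we consider the Bayesian method of [1]. Let $\Theta$ be a compact convex set of pairs $(T,\rho)$ allowed in $\mathcal M(\infty)$, identified with their coefficients. Give it a prior whose density on $\Theta$, relative to Lebesgue measure on the affine hull, is bounded away from zero. Independently, give $\delta$ a centred Gaussian process prior with a fixed covariance $\Phi$. The variance $\sigma^2$ is taken as known.

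**Theorem 4.4 (Kennedy–O'Hagan posterior).** *Assume (C1)–(C3), with $\beta=\infty$ and $\alpha>\max(\nu,d/2)$. Suppose that the reproducing kernel Hilbert space $\mathcal N_\Phi(\Omega)$ is the Sobolev space $H^\alpha(\Omega)$, with an equivalent norm. Let the true values be $(T_0,\rho_0)\in\Theta$ and $\delta$, with $\|\delta\|_{C^\alpha}\le L$. For almost every $f$ there is a constant $C$ such that the expected posterior probability of*
$$\|T-T_0\|_\infty\le C(\log n)^{1/\bar\nu}n^{-1/(2\kappa_1)},\qquad |\rho-\rho_0|\le C(\log n)\,n^{-1/(2\kappa_0)}$$
*tends to one, uniformly in the true values.*

A Matérn kernel with smoothness $\alpha-d/2$ meets the requirement on $\Phi$. There is no conflict with [9], because here a wrong parameter value leaves a discrepancy outside $\mathcal N_\Phi(\Omega)$.

## 5. Examples

### 5.1. Example 1: a rate faster than the parametric rate

For $\nu<\min(1,\alpha)$, the rate $u_{n,1}$ is $o(n^{-1/2})$ exactly when $\beta>d/(2-2\nu)$. The exponential correlation function has $\nu=1/2$ and gives the rate $(\log n/n)^{\beta/(\beta+d)}$. It is faster than $n^{-1/2}$ as soon as $\beta>d$.

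Thus the combination sought in [11], a non-parametric model with at least a parametric rate, is attainable for the input map. By Theorem 4.3 it is not attainable for $\zeta$ itself in the minimax sense.

### 5.2. Example 2: common Matérn smoothness values

Table 1 evaluates the theorems for $d=1$ and $\alpha=3$. An entry $a$ stands for the rate $n^{-a}$, apart from logarithms. The last two columns refer to squared prediction error with $\beta=\infty$.

**Table 1.** Exponents of the rates. A zero means that the quantity is not identifiable.

| $\nu$ | $T$, $\beta=3$ | $T$, $\beta=\infty$ | $\rho$, $\beta=\infty$ | Prediction with $f$ | Code-free prediction |
|---|---|---|---|---|---|
| 1/2 | 3/4 | 1 | 5/12 | 6/7 | at most 1/2 |
| 3/2 | 15/41 | 5/12 | 1/4 | 6/7 | at most 3/4 |
| 5/2 | 3/13 | 1/4 | 1/12 | 6/7 | at most 5/6 |
| 7/2 | 0 | 0 | 0 | 6/7 | 6/7 |

## 6. Concluding remarks

For Matérn sample paths, the assumption that makes adjustment worthwhile, a discrepancy smoother than the computer model, also makes the true adjustments estimable. This conclusion relies on (2): the fine structure of $f$ must be present in the physical process. Roughness caused by numerical error in a solver does not qualify.

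An expensive code can be replaced by a surrogate built from computer runs alone. If its uniform error on the cube $U$ of Appendix 1 is $O(n^{-1/2})$, the upper bounds in Theorems 4.1 and 4.2 are unchanged. Indeed, each candidate in (5) then changes by $O(n^{-1/2})$, which is absorbed in (A9).

Several questions remain open. We have not treated $\nu=1$, the recovery of the adjustments at $\alpha=\nu$, or the range $\beta<\alpha$. The sharp rate for $\rho$ is proved only for affine $T$, and the parametric rates have a logarithmic gap. The tuning uses the smoothness indices and, when $\nu<1$, a constant that depends on $f$.

## Appendices

## Appendix 1. Notation and standard tools

Write $\|g\|_Q^2=|Q|^{-1}\int_Qg^2$, and $\|g\|_{\infty,Q}$ for the uniform norm on $Q$. Let $\iota(x)=(x,0)\in\mathbb R^D$, and let $\mathbf b$ be the last coordinate vector of $\mathbb R^D$. All input maps below take values in $U=[-\lceil2L\rceil-1,\lceil2L\rceil+1]^D$. The positive constants $c$ and $C$ may change from line to line.

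**Gaussian concentration** [21, Chapter 2]. Let $Y$ be a centred Gaussian element and $N$ a continuous seminorm that is at most $\tau$ on the Cameron–Martin unit ball. Then $\Pr\{N(Y)>EN(Y)+t\}\le e^{-t^2/(2\tau^2)}$. For a stationary process with spectral density $F$, the squared Cameron–Martin norm is a constant times $\int|\hat h|^2/F$.

**Bernstein's inequality** [22]. Let $X_i$ be independent, identically distributed elements of a Hilbert space with $E\|X_1\|^k\le k!\,C^kv^2$ for all $k\ge2$. With probability at least $1-2e^{-t}$,
$$\Big\|\sum_{i\le n}(X_i-EX_i)\Big\|\le C'\big(v\sqrt{nt}+t\big).$$

**Lower bounds** [23, Theorems 2.5 and 2.12]. The Kullback–Leibler divergence between the laws of the data under $\zeta$ and $\zeta'$ is $n\|\zeta-\zeta'\|^2/(2\sigma^2)$.

- *Fano.* Suppose that $M+1\ge3$ parameter values have mutual distances at least $u$, and that the average divergence of the last $M$ from the first is at most $(\log M)/10$. Then the minimax expected distance is at least $cu$. The same holds for two values with bounded divergence.
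- *Assouad.* Suppose that a class contains $\zeta_0+\sum_{k\le M}\omega_kG_k$ for all $\omega\in\{0,1\}^M$, where the $G_k$ have disjoint supports and $n\|G_k\|^2\le C$. Then its minimax squared $L_2$ risk is at least $cM\min_k\|G_k\|^2$.

**Approximation** [21, Chapter 4; 24]. A ball of $C^t(\Omega)$ has uniform $\epsilon$-entropy $O(\epsilon^{-d/t})$ and minimax squared $L_2$ risk of order $n^{-2t/(2t+d)}$. The operator $H_\ell$ is an orthogonal projection in $L_2$ and is bounded in $L_\infty$, uniformly in $\ell$. It satisfies
$$\|H_\ell g\|_\infty\le C\ell^\alpha\|g\|_{C^\alpha},\qquad \|H_\ell g\|\le C\ell^\alpha\|g\|_{H^\alpha}.$$
If $|\nabla^kg|\le a\lambda^k$ for $k\le q+1$, with $\lambda\ge1$, then $\|g\|_{C^\alpha}\le Ca\lambda^\alpha$.

## Appendix 2. Technical proofs

### A. Properties of the sample path

Use the spectral representation to write $Z=\sum_{j\ge0}Z_j$. Here $Z_0$ carries the frequencies $|\omega|\le1$, and $Z_j$ carries $2^{j-1}<|\omega|\le2^j$. Each $Z_j$ has smooth paths. Put $f_0=\mu+Z_0$ and $f_j=Z_j$ for $j\ge1$. For a map $S$ into $U$ and an integer $K\ge2$, define
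$$W_j^S(x)=\max_{k\le q+2}\,2^{j(\nu-k)}\sup\{|\nabla^kf_j(z)|:\ z\in U,\ |z-S(x)|\le K2^{-j}\}.$$
In applications, $K$ is a sufficiently large constant.

The first lemma shows that the logarithm in the modulus of continuity of $f$ averages out along every bi-Lipschitz surface. The counting argument is the one used for greedy lattice animals [25].

**Lemma A.1.** *Almost surely, for every $K$ and every integer $t\ge2$, there is a constant $C$ such that the following hold for all $j$.*

*(a) $\sup_U|\nabla^kf_j|\le C2^{j(k-\nu)}\sqrt{1+j}$ for $k\le q+2$.*

*(b) For every cube $Q\subset\Omega$ of side $r$, and every $S:Q\to U$ with $K^{-1}\le|S(x)-S(x')|/|x-x'|\le K$,*
$$\|W_j^S\|_Q^2\le C\{1+j/\max(1,2^jr)\}.$$

*(c) $\int_\Omega(W_j^\iota)^t\le C$.*

*Proof.* The mean $\mu$ affects only $j=0$ and can be ignored. The process $Y_j(z)=2^{j\nu}Z_j(2^{-j}z)$ has a spectral density that is supported in the unit ball and bounded uniformly in $j$. For a unit lattice cube $I$, let $V_I(h)=\max_{k\le q+2}\sup_I|\nabla^kh|$.

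Sobolev embedding on $I$ gives $EV_I(Y_j)^t\le C$. If $h$ is in the Cameron–Martin unit ball of $Y_j$, then $\hat h$ is supported in the unit ball and has bounded $L_2$ norm. The same embedding therefore gives
$$\sum_IV_I(h)^2\le C\|h\|^2_{H^{q+2+D}(\mathbb R^D)}\le C.$$
By Gaussian concentration, any fixed family $\mathcal A$ of $m$ lattice cubes satisfies
$$\Pr\Big\{\Big(\sum_{I\in\mathcal A}V_I(Y_j)^t\Big)^{1/t}>C(m^{1/t}+z)\Big\}\le e^{-z^2}. \tag{A1}$$

Call two cubes adjacent if they touch. There are at most $C2^{jD}9^{Dm}$ connected families of $m$ cubes in $2^jU$, as one sees by walking around a spanning tree. Apply (A1) with $t=2$ and with $z^2$ a large multiple of $m+j$. By the Borel–Cantelli lemma, almost surely
$$\sum_{I\in\mathcal A}V_I(Y_j)^2\le C(m+j)$$
for all $j$ and all these families. The case $m=1$ is (a).

For (b), divide $Q$ into $N=\lceil2^jr\rceil^d$ equal subcubes. Associate with each subcube the lattice cubes in $2^jU$ that meet the $K$-neighbourhood of its image under $2^jS$. Each subcube has boundedly many associates. By the lower Lipschitz bound, each lattice cube is associated with boundedly many subcubes. Together the associates form a connected family of at most $CN$ cubes. Hence $\|W_j^S\|_Q^2\le C(N+j)/N$, which implies (b).

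For (c), use this construction with $S=\iota$ and $Q=\Omega$. There is one family for each $j$, of size $m\asymp2^{jd}$. Apply (A1) with $z=\sqrt j\le Cm^{1/t}$, and then the Borel–Cantelli lemma. ∎

By (a), $\sum f_j$ converges uniformly to $f$ on $U$. Moreover, $f\in C^t(U)$ for $t<\min(\nu,q+1)$. If $\nu>1$, then $f$ and its partial sums are uniformly Lipschitz. We record three further consequences.

First, suppose that $\ell^{1-\epsilon}\le r\le1$ for a fixed $\epsilon\in(0,1)$, and fix $\eta\in(0,1/2]$. We have $j\le\log_2\max(1,2^jr)+\log_2(1/r)$ and $\ell/r\le r^\epsilon$. The bound in (b) is thus at most $C+C\log(1/r)\,r^{2\epsilon\eta}(2^j\ell)^{-2\eta}$, and so
$$\|W_j^S\|_Q\le C\max\{1,(2^j\ell)^{-\eta}\}. \tag{A2}$$

Second, let $S$ and $S'$ be as in (b), with $|S-S'|\le Cu$. The mean value theorem for $2^ju\le1$, and the triangle inequality otherwise, give
$$|f_j\circ S-f_j\circ S'|\le C2^{-j\nu}\min(1,2^ju)\,(W_j^S+W_j^{S'}). \tag{A3}$$
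If $u^{1-\epsilon}\le r$, it follows that
$$\|f\circ S-f\circ S'\|_Q\le Cu^{\bar\nu}. \tag{A4}$$
For $\nu<1$, sum (A3) using (A2) with $\ell=u$ and $\eta<1-\nu$. For $\nu>1$, use the Lipschitz property.

Third, let $0<u\le r\le1$. Suppose that smooth maps $S,w$ and functions $p,v$ satisfy, at a point $x$ and for $k\le q+1$,
$$|\nabla^kS|+|\nabla^kp|\le C,\qquad |\nabla^kw|+|\nabla^kv|\le Cur^{-k}.$$
Suppose also that $|\nabla^kf_j|\le W2^{j(k-\nu)}$, for $k\le q+2$, on the segment from $S(x)$ to $S(x)+w(x)$. Put
$$G_j=(p+v)\,f_j\circ(S+w)-p\,f_j\circ S,\qquad\lambda_j=\max(2^j,1/r).$$
Then
$$|\nabla^kG_j(x)|\le CWu\,2^{j(s-\nu)}\lambda_j^k,\qquad k\le q+1, \tag{A5}$$
with $s=1$ in general and $s=0$ if $w\equiv0$. To see this, write
$$G_j=v\,f_j\circ S+(p+v)\int_0^1\nabla f_j(S+tw)\cdot w\,dt.$$
Then apply the chain and product rules, noting that $|\nabla^k(S+tw)|\le C\lambda_j^{k-1}$ for $k\ge1$.

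We turn to lower bounds on roughness. The next lemma is a form of the bump function argument for local nondeterminism [26].

**Lemma A.2.** *Let $\ell\le1$. Let $h_1,\dots,h_m$ be smooth real functions on $\mathbb R^D$ with disjoint supports of diameter at most $C\ell$, and with $|\nabla^kh_b|\le C_k\ell^{\nu-k}$ for all $k$. Then $Z$ has the law of $Z'+c_0\sum_b\xi_bh_b$, where the $\xi_b$ are independent standard normal variables, independent of the continuous process $Z'$. The constant $c_0>0$ does not depend on $m$ or $\ell$.*

*Proof.* For $h=\sum a_bh_b$ and integer $k\ge0$, we have $\|h\|_{H^k}^2\le C\ell^{2\nu+D-2k}|a|^2$. Interpolation at $k=\nu+D/2$ shows that the Cameron–Martin norm of $h$ is at most $C|a|$. Thus every finite linear combination $\Lambda$ of point evaluations satisfies
$$\sum_b\Lambda(h_b)^2=\sup_{|a|=1}\Lambda(h)^2\le C\operatorname{Var}\Lambda(Z).$$
For small $c_0$, subtracting $c_0^2\sum h_b\otimes h_b$ from the covariance of $Z$ therefore leaves a covariance. Let $Z'$ be a centred Gaussian process with this covariance. Its increments have smaller variances than those of $Z$, so it has a continuous version. ∎

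We use the lemma with the following fact. If $X_1,\dots,X_m$ are independent normal variables with arbitrary means and variances at least $c$, then for some $c'>0$ depending only on $c$,
$$\Pr\Big(\sum X_b^2\le c'm\Big)\le e^{-m}. \tag{A6}$$
This follows from Markov's inequality and $Ee^{-tX_b^2}\le(1+2ct)^{-1/2}$.

**Lemma A.3.** *Almost surely, the following holds for every $\epsilon\in(0,1)$ and all sufficiently small dyadic $\ell$. For every dyadic cube $Q$ of side $r\ge\ell^{1-\epsilon}$ and all $(p,P),(p',P')\in\mathcal P(Q)$,*
$$\|H_\ell(p\,f\circ P-p'f\circ P')\|_Q\ge c\ell^\nu\Big\{\|p-p'\|_{\infty,Q}+\min\Big(1,\frac{\|P-P'\|_{\infty,Q}}{\ell}\Big)\Big\}-\ell^{\alpha+\nu}.$$

*Proof.* First fix $Q$ and the two pairs. Put
$$v=\|p-p'\|_{\infty,Q},\qquad u=\|P-P'\|_{\infty,Q},\qquad a=v+\min(1,u/\ell),$$
and write $G[h]=p\,h\circ P-p'h\circ P'$ and $w=(P'-P)/\ell$. Since the differences are polynomials of bounded degree,
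$$|\nabla(p-p')|\le Cv/r,\qquad|\nabla(P-P')|\le Cu/r\qquad\text{on }Q. \tag{A7}$$

*A bump for each cell.* Let $B\subset Q$ be a cell with centre $x_B$. Put $z_B=P(x_B)$ and $A=\nabla P(x_B)$. There is a constant $R\ge1$, depending only on $L$, $d$ and $D$, such that $|P-z_B|\le R\ell$ on $B$.

The first column $A_1$ of $A$ has length at least $1/(2L)$. By bisecting the acute angle between the lines spanned by $A_1$ and $w(x_B)$, choose $\omega$ with
$$|\omega|=\frac1{6R},\qquad|\omega\cdot A_1|\ge\frac{|\omega||A_1|}{\sqrt2},\qquad|\omega\cdot w(x_B)|\ge\frac{|\omega||w(x_B)|}{\sqrt2}.$$
If $w(x_B)=0$, take $\omega$ parallel to $A_1$. For a smooth cut-off $\chi$ specified below, set
$$h_B(z)=\ell^\nu\,\chi\Big(\frac{z-z_B}{\ell}\Big)\exp\Big(\mathrm i\,\omega\cdot\frac{z-z_B}{\ell}\Big).$$
We claim that, for all cells in some subcube of $Q$ of side $cr$,
$$G[h_B](x_B+\ell t)=\ell^\nu\{b_Be^{\mathrm i\omega\cdot At}+O(a\ell/r)\},\qquad|b_B|\ge ca, \tag{A8}$$
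uniformly in $t\in[-1/2,1/2]^d$.

Suppose first that $u\ge6R\ell$, so that $a\asymp1$. By (A7), $|P-P'|\ge3R\ell$ on such a subcube. Take $\chi=1$ on $\{|z|\le R\}$ and $\chi=0$ on $\{|z|\ge2R\}$. Then $h_B\circ P'$ vanishes on $B$. Taylor expansion gives (A8) with $b_B=p(x_B)$.

Suppose next that $u<6R\ell$. Take $\chi=1$ on $\{|z|\le7R\}$ and $\chi=0$ on $\{|z|\ge8R\}$. On $B$,
$$G[h_B]=\ell^\nu e^{\mathrm i\omega\cdot(P-z_B)/\ell}\,b,\qquad b=(p-p')+p'(1-e^{\mathrm i\omega\cdot w}).$$
Here $|b|\le Ca$, and (A7) shows that $b$ varies by at most $Ca\ell/r$ over $B$. Since $|\omega\cdot w|\le1$, at $x_B$ we have
$$|b|^2=(p-p')^2+4pp'\sin^2(\omega\cdot w/2)\ge(p-p')^2+c|w|^2.$$
Using (A7), choose the subcube so that $|p-p'|\ge v/2$ on it if $v\ge u/\ell$, and $|w|\ge u/(2\ell)$ on it otherwise. This proves (A8) with $b_B=b(x_B)$.

The vector $A^\top\omega$ lies in a fixed compact set that excludes zero. By continuity, $e^{\mathrm i\omega\cdot At}$ has $L_2$ distance at least $c$ from the polynomials of degree at most $q$. Since $\ell/r\le\ell^\epsilon$, (A8) gives $\|H_\ell G[h_B]\|_B\ge c\ell^\nu a$ for small $\ell$. The same bound, with a smaller $c$, holds for the real or the imaginary part of $h_B$. Replace $h_B$ by that part.

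*Independent cells.* Join two cells $B$ and $B'$ if the support of $h_B$ meets the support of $h_{B'}$, or $P(B')$, or $P'(B')$, or if this holds with the cells exchanged. Both maps are bi-Lipschitz, so this graph has bounded degree. We can therefore select $m\ge c(r/\ell)^d$ cells of the subcube, no two of them joined.

Apply Lemma A.2 to their bumps and condition on $Z'$. On a selected cell $B$, the function $G[f]$ then depends only on $\xi_B$. Projection on $H_\ell G[h_B]$ in $L_2(B)$ gives
$$\int_Q(H_\ell G[f])^2\ge c\,\ell^{2\nu+d}a^2\sum_B(\xi_B-t_B)^2,$$
where the $t_B$ are determined by $Z'$. By (A6), $\|H_\ell G[f]\|_Q\ge c\ell^\nu a$ except with probability at most $\exp(-c\ell^{-\epsilon d})$.

*Uniformity.* Take a net of each $\mathcal P(Q)$ whose mesh is a high fixed power of $\ell$. As $f$ is Hölder continuous, moving to the net changes the two sides of the last inequality by $o(\ell^{\alpha+\nu})$. The total number of cubes and pairs of net points is at most $\ell^{-C}$. A union bound and the Borel–Cantelli lemma prove the assertion for every rational $\epsilon$, and hence for every $\epsilon$. ∎

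From now on, $f$ is a fixed path for which Lemmas A.1 and A.3 hold, except in the proof of Theorem 4.3(ii).

### B. Upper bounds in Theorems 4.1 and 4.2

Assume $\alpha>\nu$. If $\beta<\infty$, let $(p,P)$ be the Taylor polynomials of $(\rho,T)$ of degree $\lceil\beta\rceil-1$ at the centre of $Q$. Because $\beta>1$, they belong to $\mathcal P(Q)$ for small $r$. If $\beta=\infty$, take $r=1$ and $(p,P)=(\rho,T)$.

**Lemma A.4.** *Let $\ell^{1-\epsilon}\le r$ for a fixed $\epsilon\in(0,1)$. Uniformly over $Q$ and $\mathcal M(\beta)$,*
$$\|H_\ell(\zeta-p\,f\circ P)\|_Q\le C(\ell^\alpha+\Delta).$$
*Here $\Delta=0$ if $\beta=\infty$. If $\beta<\infty$ and $r$ is small, then with $u=r^\beta$ one may take:*

- *$\Delta=u^\nu$ if $\nu<1$;*
- *$\Delta=u\ell^{\nu-1}$ if $\nu>1$ and $u\le\ell$;*
- *$\Delta=u\ell^\nu$ if $T$ is affine.*

*Proof.* The discrepancy contributes $C\ell^\alpha$, which settles $\beta=\infty$. For $\beta<\infty$, the first case follows from (A4). Put $s=1$ in the second case and $s=0$ in the third, so that $s<\nu$. Let $2^J=1/\ell$.

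For $j>J$, (A2) and (A3) give
$$\|\rho f_j\circ T-p\,f_j\circ P\|_Q\le Cu2^{j(s-\nu)}.$$
These terms sum to at most $Cu\ell^{\nu-s}$.

For the part $\sum_{j\le J}f_j$, replace $(\rho,T)$ on each cell $B$ by its Taylor polynomials $(p_B,P_B)$ at $x_B$. This costs $C\ell^\beta$, because the partial sum is bounded, and is Lipschitz when $s=1$. On $B$, the $k$th derivatives of $p_B-p$ and $P_B-P$ are at most $Cur^{-k}$.

Define $G_j=p_Bf_j\circ P_B-p\,f_j\circ P$ on each $B$. For $x,x'\in B$ and $j\le J$, the segment from $P(x')$ to $P_B(x')$ lies within $K2^{-j}$ of $P(x)$. Thus (A5) and Taylor's theorem give
$$\|H_\ell G_j\|_Q\le Cu2^{j(s-\nu)}(\lambda_j\ell)^{q+1}\|W_j^P\|_Q.$$
By Lemma A.1(a), the terms with $2^j\le1/r$ sum to at most $Cu(\ell/r)^{q+1}\le C\ell^\beta$. By (A2) with $\eta=1/2$, the others sum to at most
$$Cu\sum_{j\le J}2^{j(s-\nu)}(2^j\ell)^{q+1/2}\le Cu\ell^{\nu-s},$$
since $q>\nu$. Finally, $\ell^\beta\le\ell^\alpha$. ∎

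**Lemma A.5.** *Let $H$ be $H_\ell$ or the identity. Let $\hat g$ minimize (5), with $H$ in place of $H_\ell$, over a finite, uniformly bounded set $\mathcal G$. For each fixed $g_0\in\mathcal G$, with probability at least $1-2e^{-t}$,*
$$\int_Q\{H(\hat g-g_0)\}^2\le C\int_Q\{H(\zeta-g_0)\}^2+C\,\frac{t+\log|\mathcal G|}{n}.$$

*Proof.* Let $h=1_QH(\hat g-g_0)$. Comparing the criterion at $\hat g$ and $g_0$ gives
$$\|h\|^2\le2\int_Qh\,H(\zeta-g_0)+2\Big\{\frac1n\sum_iy_ih(x_i)-\int\zeta h\Big\}.$$
For each fixed candidate $h$, we have $E|y_1h(x_1)|^k\le k!\,C^k\|h\|^2$. Put $t'=t+\log|\mathcal G|$. Bernstein's inequality and a union bound show that the term in braces is at most $C\|h\|\sqrt{t'/n}+Ct'/n$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $g_0$ correspond to the net point nearest to $(p,P)$. Since $f\in C^{\bar\nu/2}(U)$, it differs from $p\,f\circ P$ by $O(1/n)$. Combine Lemmas A.3–A.5 with a union bound over $Q$, taking $r$ and $\ell$ of polynomial order in $n$. With probability at least $1-n^{-1/\bar\nu}$, every $Q$ satisfies
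$$\ell^\nu\Big\{\|\hat p_Q-p\|_{\infty,Q}+\min\Big(1,\frac{\|\hat P_Q-P\|_{\infty,Q}}{\ell}\Big)\Big\}\le C\Big(\ell^\alpha+\Delta+\sqrt{\frac{\log n}{nr^d}}\Big). \tag{A9}$$
The estimators are bounded, so the exceptional event contributes a negligible amount to each risk. The Taylor errors are $O(r^\beta)$ when $\beta<\infty$ and zero otherwise.

*Theorem 4.1(i).* Write $u=u_{n,1}$ and take $r\asymp u^{1/\beta}$. The last term in (A9) is of order $u^{\kappa_1}$.

If $\nu>1$, take $\ell\asymp u^{1/(\alpha-\nu+1)}$. Since $1<\alpha-\nu+1<\beta$, we have $u=o(\ell)$, and $\ell^{1-\epsilon}\le r$ for some $\epsilon$. The right side of (A9) is $O(u\ell^{\nu-1})=o(\ell^\nu)$. Therefore $\|\hat P_Q-P\|_{\infty,Q}\le Cu$.

If $\nu<1$, take a dyadic $\ell\in[Mu,2Mu)$. Again $\ell^{1-\epsilon}\le r$ for large $n$, because $\beta>1$. The right side of (A9) is at most $Cu^\nu+o(\ell^\nu)$, with $C$ independent of $M$. For large $M$ this is less than $\ell^\nu$, which forces $\|\hat P_Q-P\|_{\infty,Q}\le\ell$.

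*Theorem 4.2(ii).* Write $u=u_{n,0}$, and take $r\asymp u^{1/\beta}$ and $\ell\asymp u^{1/(\alpha-\nu)}$. Since $\alpha-\nu<\beta$, the condition $\ell^{1-\epsilon}\le r$ holds. For affine $T$, the right side of (A9) is $O(u\ell^\nu)$. Hence $\|\hat p_Q-p\|_{\infty,Q}\le Cu$.

*Theorem 4.2(i).* For $\beta=\infty$, use the estimator of $\rho$ just given. For $\beta<\infty$, take $r\asymp n^{-b}$ and $\ell\asymp r^{(1+\beta)/2}$. Then (A9) bounds $\|\hat p_Q-p\|_{\infty,Q}$ by
$$C\Big\{\ell^{\alpha-\nu}+(r^\beta/\ell)^{\bar\nu}+\ell^{-\nu}\sqrt{\log n/(nr^d)}\Big\},$$
which is polynomially small if $b>0$ is small.

The functions $\zeta$ are uniformly bounded and uniformly Hölder continuous. Take the local averages $(n|Q|)^{-1}\sum_{x_i\in Q}y_i$ on cubes of side of order $n^{-1/(2d)}$, and truncate them at the uniform bound. By Bernstein's inequality, the resulting $\tilde\zeta$ has polynomially small expected uniform error. Since $f$ is Hölder continuous, so does $\hat\delta=\tilde\zeta-\hat\rho\,f\circ\hat T$. ∎

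### C. Lower bounds in Theorems 4.1 and 4.2

Assume first that $\alpha>\nu$. Fix a smooth $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,1/2]^d$.

For $\beta<\infty$, put $u=c_1r^\beta$, with $c_1$ small. Let $w_Q$ be $u$ times the copy of $\varphi$ rescaled to $Q$, and put $w=\sum_Qw_Q$. For $\beta=\infty$, put $r=1$ and $w\equiv u$, with $u$ small.

The null triple is $(\iota,1,0)$. To treat $T$, put $s=1$ and change $\iota$ to $\iota+w\mathbf b$. To treat $\rho$, put $s=0$ and change $1$ to $1+w$. These changes respect (3), and so do those made with any subset of the $w_Q$. Let $G$ be the resulting change in $\rho\,f\circ T$, and let $G_j$ be the same quantity with $f_j$ in place of $f$.

We claim that there is a smooth function $\tilde\delta$ such that
$$\|\tilde\delta\|_{C^\alpha}\le L,\qquad\|G-\tilde\delta\|\le Cu^{\kappa_s}, \tag{A10}$$
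and such that each $\tilde\delta1_Q$ also has $C^\alpha$ norm at most $L$.

If $s=1$ and $\nu<1$, take $\tilde\delta=0$ and use (A4) on $\Omega$. In the remaining cases $s<\nu$. Let $J$ be the largest integer with $u2^{J(\alpha+s-\nu)}\le c_1$. When $s=1$, this gives $u\le2^{-J}$.

The sum $\sum_{j\le J}G_j$ may exceed the Hölder bound by a logarithmic factor, so we delete its rare large parts. For $j\le J$, put
$$\tau_j=2^{(J-j)(\alpha-\nu)/2},\qquad E_j=\{x\in\Omega:W_j^\iota(x)\le\tau_j\}.$$
By mollifying an indicator, choose $\chi_j$ with values in $[0,1]$ that equals one on $E_j$, vanishes beyond distance $2^{-j}$ from $E_j$, and satisfies $|\nabla^k\chi_j|\le C2^{jk}$. Define
$$\tilde\delta=\sum_{j\le J}\chi_jG_j.$$

Since $K\ge2$, the bound (A5) holds on the support of $\chi_j$ with $W=\min(\tau_j,C\sqrt{1+j})$. Consequently,
$$\|\tilde\delta\|_{C^\alpha}\le Cur^{-\alpha}\sum_j2^{j(s-\nu)}\sqrt{1+j}+Cu\sum_{j\le J}2^{j(\alpha+s-\nu)}\tau_j\le C(ur^{-\alpha}+c_1).$$
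This is at most $L$ for small $c_1$, because $\beta\ge\alpha$. For $\beta<\infty$, each $G_j$ vanishes near the boundary of each $Q$, so the same bound holds for $\tilde\delta1_Q$.

For $j>J$, (A3) and Lemma A.1(b) on $\Omega$ give $\|G_j\|\le Cu2^{j(s-\nu)}$. For $j\le J$ and any fixed integer $t\ge1$, (A5) and Lemma A.1(c) give
$$\|(1-\chi_j)G_j\|\le Cu2^{j(s-\nu)}\big\|W_j^\iota\,1\{W_j^\iota>\tau_j\}\big\|\le Cu2^{j(s-\nu)}\tau_j^{-t}.$$
Choose $t$ with $t(\alpha-\nu)/2>\nu$. Both series are then bounded by $Cu2^{J(s-\nu)}\asymp u^{\alpha/(\alpha+s-\nu)}$. This proves (A10).

For $\beta<\infty$, form one alternative for each of the $r^{-d}$ cubes, using the change $w_Q$ and the discrepancy $-\tilde\delta1_Q$. Its true process differs from the null by $(G-\tilde\delta)1_Q$. The functions to be estimated have mutual uniform distances $u$. The average divergence from the null is
$$\frac{nr^d}{2\sigma^2}\|G-\tilde\delta\|^2\le Cnr^{d+2\beta\kappa_s}.$$
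Choose a dyadic $r$ for which $r^{d+2\beta\kappa_s}$ is of the order of a sufficiently small multiple of $\log n/n$. Fano's bound then gives a risk of at least $cu\asymp u_{n,s}$.

For $\beta=\infty$, use the single alternative with discrepancy $-\tilde\delta$ and $u=n^{-1/(2\kappa_s)}$. Its divergence from the null is bounded, so the risk is at least $cu$.

It remains to prove Theorem 4.1(ii). Let $\alpha<\nu$, and put $\delta_u=f\circ\iota-(1+u)f\circ(\iota+u\mathbf b)$. The contribution of each $f_j$ tends to zero in $C^\alpha$ as $u\to0$. Its norm is at most $C2^{j(\alpha-\nu)}\sqrt{1+j}$, which is summable. Hence $\|\delta_u\|_{C^\alpha}\to0$. For small $u>0$, the triples $(\iota,1,0)$ and $(\iota+u\mathbf b,1+u,\delta_u)$ are both admissible and give the same $\zeta$. ∎

### D. Proof of Theorem 4.3

*(i)* Within the sets defined by (3), take uniform nets of mesh $\epsilon$ for $\rho$ and $\delta$, and of mesh $\epsilon^{1/\bar\nu}$ for $T$. By (A4) on $\Omega$, they give a uniformly bounded $C\epsilon$-net for the true processes in $L_2$. Its log-cardinality is $O(\epsilon^{-d/\gamma})$. Apply Lemma A.5 with the identity operator and $Q=\Omega$, and integrate over $t$. The risk is at most $C(\epsilon^2+\epsilon^{-d/\gamma}/n)$, and optimizing $\epsilon$ gives the upper bound.

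Varying $\delta$ alone gives the lower bound $cn^{-2\alpha/(2\alpha+d)}$. This suffices unless $\nu<1$ and $\beta\nu<\alpha$. In that case, use the maps $\iota+\sum_Q\omega_Qw_Q\mathbf b$ of Part C, with $\omega_Q\in\{0,1\}$, $\rho=1$ and $\delta=0$.

By (A4), $\|G\|_Q\le Cu^\nu$. Each $Q$ has a dyadic subcube of side $r/4$ on which $w_Q\equiv u$. Lemma A.3 on this subcube, with $\ell\in(u/2,u]$, gives $\|G\|_Q\ge cu^\nu$. Choose $r$ so that $nr^du^{2\nu}\asymp1$. Assouad's bound gives a risk of at least $cu^{2\nu}\asymp n^{-2\beta\nu/(2\beta\nu+d)}$.

*(ii)* Take the triple $(\iota,1,0)$, and regard $f$ as random. Let $\ell\asymp n^{-1/(2\nu+d)}$. For each cell $B$, put $h_B(z)=\ell^\nu\chi\{(z-\iota(x_B))/\ell\}$, where $\chi$ is smooth, is supported in $\{|z|<1/2\}$ and has $\chi(0)=1$. Apply Lemma A.2.

Given $Z'$ and the physical data, the $\xi_B$ are independent normal variables with precisions
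$$1+c_0^2\sigma^{-2}\sum_ih_B(\iota(x_i))^2.$$
At least half of the cells contain at most $2n\ell^d$ design points, and their precisions are bounded. A code-free predictor is fixed by this conditioning, so
$$\|\hat\zeta-\zeta\|^2\ge c\ell^{2\nu+d}\sum_B(\xi_B-t_B)^2$$
for conditionally fixed numbers $t_B$. By (A6), the joint probability that $\|\hat\zeta-\zeta\|^2\le c\ell^{2\nu}$ is at most $\exp(-\ell^{-d}/2)$. This is summable in $n$. By Fubini's theorem, the conditional probability given $f$ tends to zero for almost every $f$, which proves (ii).

*(iii)* Here $\gamma=\alpha$ and $f\in C^\alpha(U)$. Since $\beta\ge\alpha$ and $\beta>1$, all the true processes lie in one ball of $C^\alpha(\Omega)$. Let $\{\psi_k\}$ be an orthonormal basis of the piecewise polynomials on cells of side $\ell$. The estimator $\sum_k\{n^{-1}\sum_iy_i\psi_k(x_i)\}\psi_k$ is code-free and has risk at most $C\{\ell^{2\alpha}+(n\ell^d)^{-1}\}$. Take $\ell\asymp n^{-1/(2\alpha+d)}$. ∎

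### E. Proof of Theorem 4.4

Let $\Sigma=(\Phi(x_i,x_k))_{i,k}+\sigma^2I_n$ and $\langle a,b\rangle_*=a^\top\Sigma^{-1}b$. In this inner product, a function stands for its vector of values at the design points. Note that $\|a\|_*\le|a|/\sigma$, and that $\|g\|_*\le\|g\|_{\mathcal N_\Phi}$ for $g\in\mathcal N_\Phi(\Omega)$.

Put $\Lambda=\sqrt{\log n}$ and $h=\rho f\circ T-\rho_0f\circ T_0$. After the discrepancy is integrated out, the posterior density relative to the prior is proportional to
$$\exp\{-\tfrac12\|h\|_*^2+\langle\delta+e,h\rangle_*\}. \tag{A11}$$

*The discrepancy.* Let $\ell\asymp n^{-1/(2\alpha)}$ be dyadic. Extend $\delta$ to a compactly supported $C^\alpha$ function. Its $j$th Littlewood–Paley block is $O(2^{-j\alpha})$ in both $L_2$ and $L_\infty$. Truncation at frequency $1/\ell$ therefore gives a function $\delta'$ with $\|\delta-\delta'\|_\infty\le Cn^{-1/2}$ and $\|\delta'\|_{H^\alpha}\le C\Lambda$. Hence $\|\delta\|_*\le C\Lambda$.

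*Two uniform inequalities.* We show that, with probability $1-O(1/n)$, all $(T,\rho)\in\Theta$ satisfy
$$|\langle\delta+e,h\rangle_*|\le C\Lambda(1+\|h\|_*),\qquad\sqrt n\,\|H_\ell h\|\le C\Lambda(1+\|h\|_*). \tag{A12}$$
A net of $\Theta$ of polynomial size approximates every $h$ uniformly within $1/n$. Also, $|e|\le C\sqrt n$ except with exponentially small probability. It therefore suffices to prove (A12) on the net.

Given the design, $\langle e,h\rangle_*$ is centred normal with variance at most $\|h\|_*^2$. The first inequality follows from a union bound.

For the second, put $R=H_\ell h$ and $b=\sqrt n\|R\|$. For $g$ in the unit ball of $\mathcal N_\Phi(\Omega)$,
$$n\Big|\int Rg\Big|=n\Big|\int R\,H_\ell g\Big|\le Cn\ell^\alpha\|R\|\le Cb.$$
Thus the mean of $\sum_iR(x_i)\Phi(\cdot,x_i)$ has norm at most $Cb$. The functions $R$ and $h$ are bounded, and $\int Rh=\|R\|^2$. Three applications of Bernstein's inequality give, simultaneously on the net,
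$$\sum_iR(x_i)h(x_i)\ge b^2-C(b\Lambda+\Lambda^2),\qquad\sum_iR(x_i)^2\le C(b^2+\Lambda^2),$$
$$\Big\|\sum_iR(x_i)\Phi(\cdot,x_i)\Big\|_{\mathcal N_\Phi}\le C(b\Lambda+\Lambda^2).$$
Let $a=(R(x_i))_i$. If $b$ exceeds a large multiple of $\Lambda$, then
$$b^2/2\le a^\top h\le(a^\top\Sigma a)^{1/2}\|h\|_*\le Cb\Lambda\|h\|_*.$$
Otherwise $b\le C\Lambda$. This proves (A12).

*Concentration.* By (A12), the expression (A11) lies between $\exp(-\|h\|_*^2-C\Lambda^2)$ and $\exp(-\|h\|_*^2/4+C\Lambda^2)$. Since $f$ is Hölder continuous, the set $\{\|h\|_*\le1\}$ contains all points of $\Theta$ within $n^{-C}$ of the truth. By convexity of $\Theta$, its prior probability is at least $n^{-C'}$. For a large constant $M$, the set $\{\|h\|_*\le M\Lambda\}$ therefore has posterior probability at least $1-1/n$. On this set, (A12) gives
$$\|H_\ell h\|\le Cn^{-1/2}\log n.$$

Lemma A.3 with $Q=\Omega$ now yields
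$$|\rho-\rho_0|+\min(1,\|T-T_0\|_\infty/\ell)\le C(\log n)\,n^{-(\alpha-\nu)/(2\alpha)}.$$
This is the stated bound for $\rho$. The right side tends to zero, so multiplying it by $\ell$ gives the stated bound for $T$ when $\nu>1$.

When $\nu<1$, let $\ell'$ be a dyadic number of the order of a large multiple of $(n^{-1/2}\log n)^{1/\nu}$. Since $\nu<\alpha$, we have $\ell'\le\ell$ for large $n$, and so $\|H_{\ell'}h\|\le\|H_\ell h\|$. If the multiple is large enough, Lemma A.3 at scale $\ell'$ forces $\|T-T_0\|_\infty\le\ell'$. All constants are uniform in the true values. ∎
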